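# A Short Convergence Proof for Pipeline Parallelism With Elastic Averaging

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** EA-Pipe trains several replicas of a model in one pipeline and couples them to a master model by round-robin elastic averaging. Its non-convex convergence bound, due to Jang, Yoo, and Yook, rests on five matrix lemmas and on the analysis of Cooperative SGD, which expands the disagreement between the models into a sum over all past gradients. In this study, we give a short, self-contained proof of the same bound, with the same constants and for the same matrix-form update rule. The setting is a smooth objective that is bounded below, a common initial point, and independent unbiased stochastic gradients whose variance is bounded by an affine function of the squared gradient norm. The proof adds two one-step inequalities and telescopes, using a potential whose weight on the disagreement decreases as the next synchronization approaches. It needs no expansion over past gradients and no eigenvalue analysis. The original statement leaves its learning-rate condition implicit. We state one explicitly, cover the learning rates admitted by the earlier argument, and allow any number of iterations.

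**INDEX TERMS** Convergence analysis, elastic averaging, pipeline parallelism, potential function, stochastic gradient descent (SGD).

## I. INTRODUCTION

Large neural networks are commonly trained on many computing nodes. In pipeline parallelism, each node holds part of the network, and several mini-batches pass through the nodes at once [2]. The parameters can therefore change while a gradient is still being computed. EA-Pipe [1] addresses this by giving each active mini-batch its own replica and tying the replicas to a master model by elastic averaging [3].

The main theorem of [1] bounds the average squared gradient norm at the mean of these models. The mean moves like an SGD iterate, except that the gradients are evaluated at the replicas. The central task is thus to control the *disagreement* between the models, which can grow during local steps and is contracted only partly by a synchronization.

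The existing proof follows Wang and Joshi [4]. It writes the disagreement as a sum of all earlier gradients multiplied by powers of a mixing matrix, and then estimates the square of that sum period by period. Since the round-robin matrix is not symmetric, [1] also needs a separate argument based on the Perron–Frobenius theorem.

In this paper, we replace these steps by a scalar recursion for the weights of a potential function. We make three contributions.

- We prove the bound of [1, Theorem 1] from first principles, under its smoothness and noise assumptions and an explicit learning-rate condition. Every estimate on the iterates involves a single time step.
- We show that the round-robin matrix contracts the disagreement, using one identity for a pair of real numbers.
- We check that the shorter proof loses neither constants nor learning rates. For smaller learning rates, the same weights also handle the order of operations in the pseudo-code of [1], which differs from the order analyzed there.

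Section II reviews earlier analyses and the ideas that we borrow. Section III presents the potential and the theorem, and Section IV concludes. Appendix A contains the whole proof of the theorem. Appendices B and C treat the learning-rate conditions and the alternative order of operations.

## II. RELATED WORK

### A. EA-PIPE AND COOPERATIVE SGD

Elastic averaging [3] moves a local model $\mathbf{x}$ and a master model $\bar{\mathbf{x}}$ toward each other:

$$
(\mathbf{x},\bar{\mathbf{x}})\leftarrow\big(\mathbf{x}-\alpha(\mathbf{x}-\bar{\mathbf{x}}),\ \bar{\mathbf{x}}+\alpha(\mathbf{x}-\bar{\mathbf{x}})\big),\qquad 0<\alpha<1. \tag{1}
$$

Wang and Joshi [4] analyzed its synchronous version as a case of Cooperative SGD, which uses a symmetric mixing matrix. The form of the bound below originates in their work. Their estimates were reused for a non-symmetric matrix in [5], and then in [1] for EA-Pipe, where the replicas perform (1) one after another.

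We keep the averaged model and the standard descent inequality from these papers. What we replace is their estimate of the disagreement.

### B. OTHER ANALYSES OF LOCAL UPDATES

Li et al. [6] treat arbitrary communication schedules through nested sums of contraction factors. Koloskova et al. [7] treat changing topologies and heterogeneous data through a recursion over windows of iterations. More recently, Zhou and Pu [8] analyzed a delayed variant by combining a descent inequality with a cumulative disagreement bound. Takezawa et al. [9] refined the dependence on the spectrum when a symmetric matrix is applied at every step.

These results concern other or broader settings, and they do not state the bound of [1] with its constants.

### C. POTENTIALS WITH TIME-VARYING WEIGHTS

Reddi et al. [10], [11] analyze non-convex variance reduction with the potential $f(\mathbf{x}_t)+c_t\|\mathbf{x}_t-\tilde{\mathbf{x}}\|^2$. Here $\tilde{\mathbf{x}}$ is a snapshot, and $c_t$ is defined backward from the end of an epoch. We borrow this device. Potentials containing a disagreement term are also common in decentralized optimization (see, e.g., [12]), as is the one-step use of Young's inequality to control local drift [13].

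In [10] and [11], the distance term is reset to zero after each epoch, whereas elastic averaging only shrinks it. We carry the weights across these partial resets and choose them so that their average is bounded by exactly the constant in [1].

## III. PROPOSED METHOD

This section fixes the update rule, defines the potential, states the theorem, and compares the proof with the earlier one.

### A. UPDATE RULE OF EA-PIPE

There are $N\ge1$ local models $\mathbf{x}^{i,k}\in\mathbb{R}^d$ and a master model $\bar{\mathbf{x}}^k$. Let $\mathbf{g}^{i,k}$ be the stochastic gradient computed at $\mathbf{x}^{i,k}$, and put

$$
\mathbf{X}_k=[\mathbf{x}^{1,k},\dots,\mathbf{x}^{N,k},\bar{\mathbf{x}}^k],\qquad
\mathbf{G}_k=[\mathbf{g}^{1,k},\dots,\mathbf{g}^{N,k},\mathbf{0}].
$$

Let $\mathbf{M}^l$ be the matrix whose action on the right applies (1) to columns $l$ and $N+1$, and let $\mathbf{W}=\mathbf{M}^1\cdots\mathbf{M}^N$. For a learning rate $\eta>0$ and an integer period $\tau\ge1$, the rule analyzed in [1, Eqs. (13)–(14)] is

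$$
\mathbf{X}_{k+1}=(\mathbf{X}_k-\eta\mathbf{G}_k)\mathbf{S}_k,\qquad
\mathbf{S}_k=\begin{cases}\mathbf{W}&\text{if }\tau\text{ divides }k,\\ \mathbf{I}&\text{otherwise.}\end{cases} \tag{2}
$$

Write $\mathbf{J}=\mathbf{1}\mathbf{1}^\top/(N+1)$. The averaged model, the disagreement, and the effective learning rate are

$$
\mathbf{y}_k=\frac{\mathbf{X}_k\mathbf{1}}{N+1},\qquad
\mathbf{D}_k=\mathbf{X}_k(\mathbf{I}-\mathbf{J}),\qquad
\eta_{\rm eff}=\frac{N}{N+1}\eta .
$$

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. As in [1, Eq. (26)], we set $\zeta=\|\mathbf{W}-\mathbf{J}\|_{\rm op}$. Lemma 1 shows that $\zeta<1$, so we may define

$$
T=\frac{\tau}{1-\zeta^2},\qquad
C=\frac{1+\zeta^2}{1-\zeta^2}\,\tau-1,\qquad
B=(3+\zeta^2)T^2-3T. \tag{3}
$$

### B. POTENTIAL FUNCTION

Let $\rho_k=\|\mathbf{S}_k-\mathbf{J}\|_{\rm op}$, which equals $\zeta$ at a synchronization and $1$ otherwise. For a run of $K$ iterations, define weights backward in time by

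$$
c_K=0,\qquad w_k=\rho_k^2\,c_{k+1},\qquad c_k=1+\Big(1+\frac1{2T}\Big)w_k . \tag{4}
$$

For an $L$-smooth objective $F\ge F_{\inf}$, the potential is

$$
V_k=\frac{2}{\eta_{\rm eff}}\,\mathbb{E}[F(\mathbf{y}_k)-F_{\inf}]+c_k\,\frac{L^2}{N}\,\mathbb{E}\|\mathbf{D}_k\|^2 . \tag{5}
$$

The weight $c_k$ can be read as the total cost of one unit of disagreement at time $k$. The term $1$ pays for the error in the current descent step, and the other term pays for what survives to the next step.

### C. CONVERGENCE ANALYSIS

***Theorem 1:*** Let $F$ be $L$-smooth and bounded below by $F_{\inf}$. Let all models start at the same point and follow (2), with conditionally independent unbiased stochastic gradients of variance at most $\beta\|\nabla F\|^2+\sigma^2$ (Assumptions 1–3 in Appendix A). If

$$
\eta_{\rm eff}L\Big(1+\frac\beta N\Big)+\eta^2L^2\big[B+2\beta(T-1)\big]\le1, \tag{6}
$$

then, for every $K\ge1$,

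$$
\begin{aligned}
\frac1K\sum_{k=0}^{K-1}\mathbb{E}\|\nabla F(\mathbf{y}_k)\|^2
\le{}&\frac{2(F(\mathbf{y}_0)-F_{\inf})}{\eta_{\rm eff}K}+\frac{\eta_{\rm eff}L\sigma^2}{N}\\
&+\eta_{\rm eff}^2L^2\sigma^2\Big(\frac{1+\zeta^2}{1-\zeta^2}\tau-1\Big)\Big(1+\frac1N\Big)^2 .
\end{aligned} \tag{7}
$$

Inequality (7) is the bound of [1, Theorem 1].

*Remark 1:* The statement in [1] calls $\zeta$ an eigenvalue magnitude and refers to its appendix, where $\zeta$ is defined and used as the operator norm above. The two quantities can differ for a non-symmetric matrix. We follow the definition in the appendix. Our Appendix C shows that, for smaller learning rates, (7) holds under either reading.

### D. COMPARISON TO SIMILAR WORKS

Theorem 1 of [1] displays no learning-rate condition, but its proof inherits one from [4]. Some restriction involving $\tau$ is necessary (Remark 2). In our notation, the theorem of [4] assumes that $\beta=0$, that $\tau$ divides $K$, and that

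$$
\eta_{\rm eff}L+\frac{5\eta^2L^2\tau^2}{(1-\zeta)^2}\le1. \tag{8}
$$

Since $B\le4T^2\le4\tau^2/(1-\zeta)^2$, condition (8) implies (6) when $\beta=0$. The proof in [4] uses a finer condition that allows general $\beta$. Appendix B shows that our argument covers that condition too.

Table 1 lists the steps that have been replaced. The main saving is in the last two rows, which [1] imports from [4] without reproducing the estimates.

**TABLE 1.** Steps in the two proofs of (7).

| Task | Proof in [1] and [4] | Present proof |
|---|---|---|
| Show $\zeta<1$ | Primitivity, simultaneous diagonalization, Perron–Frobenius | One identity and compactness |
| Control repeated mixing | Norm bounds for powers of $\mathbf{W}$ | Not needed |
| Bound the disagreement | Expand over all past steps, separate noise from drift, bound cross terms | One-step inequality (13) |
| Sum over time | Nested sums within and across periods | Scalar induction and one telescoping sum |

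## IV. CONCLUSION AND FUTURE WORK

We have derived the convergence bound of EA-Pipe, under the explicit condition (6), from two one-step inequalities and a scalar sequence of weights. The disagreement constant in the bound arises as an upper bound on the average of these weights. Like the original theorem, the result assumes that every replica draws unbiased gradients of the same objective, and it does not cover momentum. Adapting the weights to heterogeneous data or to momentum is a possible next step.

## APPENDIX A
## PROOF OF THEOREM 1

***Assumption 1 (Objective):*** The gradient $\nabla F$ is $L$-Lipschitz, and $F\ge F_{\inf}$.

***Assumption 2 (Stochastic Gradients):*** Conditionally on the history before step $k$, the vectors $\mathbf{g}^{1,k},\dots,\mathbf{g}^{N,k}$ are independent. Writing $\mathbb{E}_k$ for this conditional expectation, there are constants $\beta,\sigma\ge0$ such that

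$$
\mathbb{E}_k\,\mathbf{g}^{i,k}=\nabla F(\mathbf{x}^{i,k}),\qquad
\mathbb{E}_k\|\mathbf{g}^{i,k}-\nabla F(\mathbf{x}^{i,k})\|^2\le\beta\|\nabla F(\mathbf{x}^{i,k})\|^2+\sigma^2 .
$$

***Assumption 3 (Initialization):*** All columns of $\mathbf{X}_0$ equal a fixed point $\mathbf{y}_0$.

These follow from Assumptions 1–4 of [1], together with the independent sampling and common initialization that its proof uses. Put $\mathbf{H}_k=\mathbb{E}_k\mathbf{G}_k$, $p=\eta_{\rm eff}L(1+\beta/N)$, and

$$
a_k=\mathbb{E}\|\nabla F(\mathbf{y}_k)\|^2,\qquad
h_k=\frac1N\mathbb{E}\|\mathbf{H}_k\|^2,\qquad
e_k=\frac{L^2}{N}\mathbb{E}\|\mathbf{D}_k\|^2 .
$$

All expectations below are finite by induction on $k$, because $\nabla F$ grows at most linearly.

### A. CONTRACTION OF THE MIXING MATRIX

The following is the usual argument for products of paracontractions (cf. [14]).

***Lemma 1:*** $\mathbf{W}\mathbf{J}=\mathbf{J}\mathbf{W}=\mathbf{J}$ and $\zeta<1$.

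*Proof:* Each $\mathbf{M}^l$ is symmetric and fixes $\mathbf{1}$, which gives the first claim. For a row vector $\mathbf{z}$, expanding (1) gives

$$
\|\mathbf{z}\mathbf{M}^l\|^2=\|\mathbf{z}\|^2-2\alpha(1-\alpha)(z_l-z_{N+1})^2 .
$$

Thus $\mathbf{M}^l$ strictly shortens $\mathbf{z}$ unless $z_l=z_{N+1}$, in which case it fixes $\mathbf{z}$. Hence $\mathbf{W}$ strictly shortens every non-constant vector. Since $\mathbf{W}-\mathbf{J}=(\mathbf{I}-\mathbf{J})\mathbf{W}$, the number $\zeta$ is the maximum of $\|\mathbf{z}\mathbf{W}\|$ over the compact set of unit vectors with $\mathbf{z}\mathbf{1}=0$. Therefore $\zeta<1$. □

### B. BOUNDS ON THE WEIGHTS

***Lemma 2:*** The weights (4) satisfy $\sum_{k<K}w_k\le KC$ and, for $0\le k<K$,

$$
w_k\le2(T-1),\qquad c_k\le2T,\qquad (1+2T)w_k\le B .
$$

*Proof:* Cut $\{0,\dots,K-1\}$ into blocks of consecutive integers, ending a block at each multiple of $\tau$ and at $K-1$. Each block has at most $\tau$ elements. If $k$ ends a block, then $w_k=\zeta^2c_{k+1}$, because $\rho_k=\zeta$ or $c_{k+1}=0$. Otherwise $w_k=c_{k+1}$.

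Let $r_k\le\tau-1$ be the distance from $k$ to the end of its block. We show by backward induction that

$$
w_k\le2(\zeta^2T+r_k). \tag{9}
$$

Since $\zeta^2T+\tau=T$, inequality (9) at an index $k$ implies

$$
w_k\le2(T-1)\qquad\text{and}\qquad c_k\le w_k+2\le2T. \tag{10}
$$

Also $c_K=0\le2T$. If $k$ ends a block, then $w_k=\zeta^2c_{k+1}\le2\zeta^2T$. If it does not, then $w_k=c_{k+1}\le w_{k+1}+2$ and $r_k=r_{k+1}+1$. This proves (9) and (10).

The mean of $r_k$ on any block is at most $(\tau-1)/2$. By (9), the mean of $w_k$ on any block is at most $2\zeta^2T+\tau-1=C$. Hence $\sum_{k<K}w_k\le KC$.

Finally, let $c_j$ be the largest of the $c_k$, and let $m$ be the end of the block containing $j$. By (4),

$$
c_j=w_m+\sum_{k=j}^{m}\Big(1+\frac{w_k}{2T}\Big)\le\zeta^2c_j+\tau\Big(1+\frac{C}{2T}\Big).
$$

So $c_j\le T+C/2$, and $(1+2T)w_k=2T(c_k-1)\le2T^2+TC-2T=B$. □

### C. TWO ONE-STEP INEQUALITIES

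*The averaged model.* Let $\bar{\mathbf{g}}_k=\frac1N\sum_i\mathbf{g}^{i,k}$. Since $\mathbf{S}_k\mathbf{1}=\mathbf{1}$, we have $\mathbf{y}_{k+1}=\mathbf{y}_k-\eta_{\rm eff}\bar{\mathbf{g}}_k$. Smoothness and unbiasedness give

$$
\frac{2}{\eta_{\rm eff}}\mathbb{E}[F(\mathbf{y}_{k+1})-F(\mathbf{y}_k)]
\le-\frac2N\sum_{i=1}^N\mathbb{E}\langle\nabla F(\mathbf{y}_k),\nabla F(\mathbf{x}^{i,k})\rangle+\eta_{\rm eff}L\,\mathbb{E}\|\bar{\mathbf{g}}_k\|^2 . \tag{11}
$$

By the identity $-2\langle\mathbf{u},\mathbf{v}\rangle=\|\mathbf{u}-\mathbf{v}\|^2-\|\mathbf{u}\|^2-\|\mathbf{v}\|^2$ and Assumption 1, the first term on the right is at most $e_k-a_k-h_k$. By Assumption 2 and convexity of the squared norm, $\mathbb{E}\|\bar{\mathbf{g}}_k\|^2\le h_k+(\beta h_k+\sigma^2)/N$. Therefore

$$
a_k+(1-p)h_k\le\frac{2}{\eta_{\rm eff}}\mathbb{E}[F(\mathbf{y}_k)-F(\mathbf{y}_{k+1})]+e_k+\frac{\eta_{\rm eff}L\sigma^2}{N}. \tag{12}
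$$

*The disagreement.* By Lemma 1, $\mathbf{D}_{k+1}=(\mathbf{D}_k-\eta\mathbf{G}_k)(\mathbf{S}_k-\mathbf{J})$. Since $\mathbf{G}_k-\mathbf{H}_k$ has conditional mean zero,

$$
\mathbb{E}\|\mathbf{D}_{k+1}\|^2\le\rho_k^2\Big[\mathbb{E}\|\mathbf{D}_k-\eta\mathbf{H}_k\|^2+\eta^2N(\beta h_k+\sigma^2)\Big].
$$

Young's inequality $\|\mathbf{u}+\mathbf{v}\|^2\le(1+\frac1{2T})\|\mathbf{u}\|^2+(1+2T)\|\mathbf{v}\|^2$ now yields

$$
e_{k+1}\le\rho_k^2\Big[\Big(1+\frac1{2T}\Big)e_k+\eta^2L^2\big((1+2T+\beta)h_k+\sigma^2\big)\Big]. \tag{13}
$$

### D. PROOF OF THEOREM 1

Lemma 2 and (6) give $\eta^2L^2w_k(1+2T+\beta)\le1-p$. Multiplying (13) by $c_{k+1}$ and using (4), we obtain

$$
c_{k+1}e_{k+1}\le(c_k-1)e_k+(1-p)h_k+\eta^2L^2\sigma^2w_k .
$$

Add this to (12). The terms $(1-p)h_k$ cancel, as do the unweighted terms $e_k$, leaving

$$
a_k\le V_k-V_{k+1}+\frac{\eta_{\rm eff}L\sigma^2}{N}+\eta^2L^2\sigma^2w_k .
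$$

Sum over $0\le k<K$. Since $e_0=0$, $V_K\ge0$, and $\sum_kw_k\le KC$,

$$
\frac1K\sum_{k=0}^{K-1}a_k\le\frac{2(F(\mathbf{y}_0)-F_{\inf})}{\eta_{\rm eff}K}+\frac{\eta_{\rm eff}L\sigma^2}{N}+\eta^2L^2\sigma^2C .
$$

This is (7), because $\eta=\eta_{\rm eff}(1+1/N)$. □

## APPENDIX B
## RANGE OF LEARNING RATES

Before it is simplified to (8), the condition in the proof of [4] is

$$
p+\eta^2L^2(B'+2\beta T)\le1,\qquad
B'=\frac{\tau^2}{1-\zeta}\Big(\frac{2\zeta^2}{1+\zeta}+\frac{2\zeta}{1-\zeta}+\frac{\tau-1}{\tau}\Big). \tag{14}
$$

The coefficient $B'$ is also reproduced in the appendix of [5].

***Proposition 1:*** Theorem 1 remains true with (14) in place of (6). For $N\ge2$, condition (14) implies (6).

*Proof:* Substituting $\tau=(1-\zeta^2)T$ gives

$$
B'=\big[(1+\zeta)^3+2\zeta^2(1-\zeta^2)\big]T^2-(1+\zeta)T\ \ge\ (1+3\zeta+3\zeta^2)T^2-(1+\zeta)T. \tag{15}
$$

Suppose $N\ge2$, and let $\mathbf{z}$ be row $N$ of $\mathbf{I}-\mathbf{J}$. Then $\mathbf{z}\mathbf{1}=0$ and $\|\mathbf{z}\|^2=N/(N+1)\ge2/3$. The matrices $\mathbf{M}^1,\dots,\mathbf{M}^{N-1}$ fix $\mathbf{z}$, and $\mathbf{M}^N$ lowers its squared norm by $2\alpha(1-\alpha)\le1/2$. Hence $\zeta\ge1/2$, so $1+3\zeta+2\zeta^2\ge3$. Now (15) gives $B'\ge B$, and (6) follows.

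Suppose $N=1$. Then $\zeta=|1-2\alpha|$, and $\mathbf{u}_k=\mathbf{x}^{1,k}-\mathbf{y}_k$ satisfies $\|\mathbf{u}_{k+1}\|=\rho_k\|\mathbf{u}_k-\frac\eta2\mathbf{g}^{1,k}\|$. Redefine $e_k=L^2\mathbb{E}\|\mathbf{u}_k\|^2$, also in the potential. Inequality (12) still holds, since its derivation uses only the local columns of $\mathbf{D}_k$. Inequality (13) holds with $\eta/2$ in place of $\eta$. The proof of Theorem 1 therefore gives (7) whenever

$$
p+\tfrac14\eta^2L^2\big[B+2\beta(T-1)\big]\le1 .
$$

This follows from (14), because (15) and $T\ge1$ give $B'\ge T(T-1)+3\zeta^2T^2\ge B/3$. □

*Remark 2:* The condition $p\le1$, which is the only one displayed in the proof in [1], does not suffice for (7). Take $F(x)=x^2/2$, $F_{\inf}=0$, exact gradients, $\eta=1$, and $y_0=1$. Then $p=N/(N+1)<1$. For $2\le k<\tau$, every local model equals $0$ and the master equals $(1-\alpha)^N$. As $K=\tau\to\infty$, the left side of (7) tends to $(1-\alpha)^{2N}/(N+1)^2>0$, while the right side tends to $0$.

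## APPENDIX C
## THE ALTERNATIVE UPDATE RULE

The pseudo-code in [1] computes the elastic force before applying the gradient. This corresponds to

$$
\mathbf{X}_{k+1}=\mathbf{X}_k\mathbf{S}_k-\eta\mathbf{G}_k . \tag{16}
$$

Remark 1 of [1] mentions that the analysis extends to (16), without giving details. The weights (4) provide such an extension.

***Proposition 2:*** Let Assumptions 1–3 hold, and let the models follow either (2) or (16). If

$$
p+3T\eta^2L^2(1+2T+\beta)\le\tfrac12\qquad\text{and}\qquad12(N+1)T\eta L\le1, \tag{17}
$$

then (7) holds for every $K\ge1$ even with its last term deleted.

That term is non-negative for any value of $\zeta$ in $[0,1)$. Under (17), the bound (7) therefore holds for both update rules and for both readings in Remark 1.

*Proof:* The recursion for $\mathbf{y}_k$ is the same under both rules, so (12) holds. Under (16),

$$
\mathbf{D}_{k+1}=\big(\mathbf{D}_k(\mathbf{S}_k-\mathbf{J})-\eta\mathbf{G}_k\big)(\mathbf{I}-\mathbf{J}).
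$$

The derivation of (13) then gives

$$
e_{k+1}\le\rho_k^2\Big(1+\frac1{2T}\Big)e_k+\eta^2L^2\big((1+2T+\beta)h_k+\sigma^2\big). \tag{18}
$$

Under (2), the same inequality follows from (13) and $\rho_k\le1$.

Let $a,h,e$ be the sums of $a_k,h_k,e_k$ over $0\le k<K$, and let $A$ be $K$ times the sum of the first two terms on the right of (7). Multiply (18) by $c_{k+1}\le2T$ and sum over $k$. Together with (17), this yields

$$
\tfrac32e\le3T\eta^2L^2\big((1+2T+\beta)h+K\sigma^2\big)\le\big(\tfrac12-p\big)h+\tfrac14A .
$$

Summing (12) gives $a+(1-p)h\le A+e$. Smoothness gives $a\le2h+2e$, that is, $\frac14a\le\frac12h+\frac12e$. Adding these three inequalities leaves $\frac54a\le\frac54A$. □
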